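# SHARP SMOOTHNESS OF THE VALUE FUNCTION UNDER A COMPACT JOINT INVESTMENT-CONSUMPTION CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a finite-horizon problem in which the portfolio and the consumption rate are jointly confined to a compact convex set. The set contains the origin and allows some riskless consumption and some positive excess return. The market coefficients are constant, and the utilities are $C^2$ with relative risk aversion bounded away from zero and infinity. We show that the known existence of an optimal strategy cannot be improved to smoothness of the value function. The marginal value is always locally Lipschitz in wealth. Under a relative value-at-risk limit, however, it can fail to be differentiable, even with power utility of consumption and logarithmic utility of terminal wealth. The only obstruction is an explicit resonance between the constraint and the utility of consumption. In its absence, the value function is a classical solution of the degenerate HJB equation. For the value-at-risk limit, absence of resonance is also necessary for smoothness with every terminal utility. Without discounting, resonance is impossible when the relative risk aversion for consumption is at most one, and the constant one is best possible.

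*2020 Mathematics Subject Classification.* Primary: 91G10, 93E20; Secondary: 35K65.

*Key words and phrases.* Investment, consumption, duality, HJB equation, regularity, dynamic risk constraint.

## 1. Introduction.

Merton [10] solved the continuous-time investment-consumption problem by exhibiting a smooth solution of its Hamilton–Jacobi–Bellman (HJB) equation. With constraints and general utilities, such a solution is rarely explicit. The martingale approach avoids the equation. In particular, Cvitanić and Karatzas [4] treated convex portfolio constraints by selecting one member of a family of unconstrained fictitious markets.

Liu, Yiu and Teo [9] extended this method to a convex constraint on investment and consumption together, with a relative value-at-risk (RVaR) limit as their example. They were motivated by numerical studies of dynamic risk limits, such as [13], which take a smooth solution of the HJB equation for granted. Their theorem supplies an optimal strategy. It leaves open whether the value function is in fact smooth.

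Smoothness is known for several constraints that act on one control only. Zariphopoulou [14] and Tian and Zhu [11] obtained it under borrowing constraints. Bian, Miao and Zheng [1] treated portfolio cones, for which the dual equation is linear, and Federico, Gassiat and Gozzi [5] used a dual equation to allow running utility of wealth. Xu and Yi [12] considered an affine cap on consumption, with power utility and an infinite horizon. Under a parameter restriction they proved smoothness except possibly at one point. Without constraints, Kramkov and Sîrbu [7] proved twice differentiability in a large class of incomplete markets. For coupled constraints, Hu, Shi and Xu [6] solved the power, logarithmic and exponential cases, where the dependence on wealth is known in advance. We know of no smoothness theorem, or counterexample, for a coupled constraint with general utilities.

Coupling creates a new difficulty. When consumption is valuable enough, it uses up the whole risk allowance, and the agent holds no stock although the risk premium is positive. The HJB equation is then of first order in a region that depends on its solution. In the setting stated in the abstract, we prove the following.

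* The value function is $C^1$, and its relative risk aversion stays between the bounds for the utilities.
* It is a classical solution unless an explicit resonance condition holds. Resonance lets a riskless optimal path spend positive time on the threshold for holding stock.
* For the RVaR limit, resonance does destroy the second derivative for some terminal utility. For power utility of consumption, resonance is a single linear equation in the risk aversion.

Further examples show that a classical solution need not have a third derivative, nor a second derivative that is Hölder continuous with exponent above $1/2$.

We bound the curvature from one side by freezing the optimal strategy, and from the other by freezing the optimal fictitious market. This primal-dual comparison comes from [7]. We combine it with the right continuity of excessive functions along paths, an idea from potential theory [2]. Bounded generalized second derivatives are familiar for degenerate Bellman equations [8], and so is the role of strict complementarity in second-order sensitivity analysis [3]. Our contribution is to decide when the second derivative is continuous through the degenerate region.

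Section 2 sets up the model and defines resonance. Section 3 derives the curvature estimates. The main theorem is stated and proved in Section 4, and Section 5 applies it to the RVaR constraint. A preliminary lemma is proved in the Appendix.

## 2. Model and problem.

There is a bond with rate $r>0$, and there are $d$ stocks with constant appreciation rates $\mu$ and constant invertible volatility matrix $\sigma$. The filtration is the augmented filtration of a $d$-dimensional Brownian motion $W$. Put $\theta=\sigma^{-1}(\mu-r\mathbf 1)$. We write $\pi$ for $\sigma^\top$ times the vector of proportions invested in the stocks, and $c$ for the proportional consumption rate. Wealth satisfies

$$dX(t)=X(t)\big[(r+\theta^\top\pi(t)-c(t))\,dt+\pi^\top(t)\,dW(t)\big],\qquad X(0)=x>0. \tag{2.1}$$

The amount consumed is $C=cX$. A *strategy* is a progressively measurable process $(\pi,c)$ with values in a set $B$. The following assumptions hold throughout.

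**(A)** The set $B\subset\mathbb R^d\times[0,\infty)$ is compact and convex, and contains $(0,0)$. The number $\kappa=\max\{c:(0,c)\in B\}$ is positive, and $\theta^\top\pi>0$ for some $(\pi,c)\in B$.

**(U)** For $i=1,2$, we have $U_i\in C^2(0,\infty)$ and $U_i'>0$. For some constants $0<a\le b$,
$$a\le\rho_i(x):=-xU_i''(x)/U_i'(x)\le b,\qquad x>0.$$

Put $U_1(0)=U_1(0+)$ and $f(c)=cU_1'(c)$, with $f(0)=0$. Let $\beta\ge0$ be a discount rate; the case in [9] is $\beta=0$. For $z=(T,x)$ in $\mathcal O=[0,\infty)\times(0,\infty)$, define

$$J(z;\pi,c)=E\Big[\int_0^Te^{-\beta t}U_1(C(t))\,dt+e^{-\beta T}U_2(X(T))\Big],\qquad V(z)=\sup_{(\pi,c)}J(z;\pi,c). \tag{2.2}$$

The letter $K$ denotes constants that may change from line to line. Since $B$ is compact, for each real $q$,

$$E\sup_{t\le T}X(t)^q\le Kx^q, \tag{2.3}$$

uniformly over strategies and bounded horizons. *Polynomial growth* means a bound $K(x^q+x^{-q})$, uniform over bounded horizons.

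The HJB equation is $V_T+\beta V=H(x,V_x,V_{xx})$, where

$$H(x,y,q)=\max_{(\pi,c)\in B}\Big\{\tfrac12|\pi|^2x^2q+(r+\theta^\top\pi-c)xy+U_1(cx)\Big\}. \tag{2.4}$$

The function $H$ is finite. It is upper semicontinuous by compactness and is a supremum of continuous functions, so it is continuous. We call $V$ *classical* if $V,V_T,V_x,V_{xx}$ are continuous on $\mathcal O$ and the equation holds everywhere.

### 2.1. The degenerate fictitious markets.

Define

$$\Lambda=\{m\in\mathbb R:\ \theta^\top\pi+(m-1)(c-\kappa)\le0\ \text{ for all }(\pi,c)\in B\}. \tag{2.5}$$

In the language of [9], $m=1-\gamma_{d+1}$ is the price of consumption in a fictitious market with no risk premium. The set $\Lambda$ consists of the prices at which $(0,\kappa)$ satisfies complementary slackness. It is a closed interval, possibly empty or unbounded, and (A) implies $\Lambda\subset(1,\infty)$. For a finite endpoint $m$, put $\varepsilon_m=1$ if $m=\min\Lambda$, and $\varepsilon_m=-1$ otherwise.

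For $c>0$ and $t\in\mathbb R$, let

$$\Gamma_m(c)=(\kappa-r)\rho_1(c)+r-\beta+\kappa(m-1),\qquad \Psi_{m,c}(t)=\int_0^te^{-\beta s}(f\Gamma_m)(ce^{(r-\kappa)s})\,ds. \tag{2.6}$$

Note that $cf'(c)=(1-\rho_1(c))f(c)$. Hence, if $C(t)=ce^{(r-\kappa)t}$ and $\nu'(t)=-e^{-\beta t}f(C(t))$, then

$$\frac d{dt}\big[e^{-\beta t}f(C(t))-\kappa m\,\nu(t)\big]=\Psi_{m,c}'(t). \tag{2.7}$$

**Definition 2.1.** A finite endpoint $m$ of $\Lambda$ is *resonant* if, for some $c>0$, the local minimum points of $\varepsilon_m\Psi_{m,c}$ form a set of positive Lebesgue measure. The minima need not be strict.

**Remark 1.** Resonance does not involve $U_2$. If $\kappa=r$, it means $\beta=rm$. If $\kappa\ne r$, put
$$\rho_m^*=1+\frac{\kappa m-\beta}{r-\kappa}.$$
Then $m$ is resonant if $\rho_1=\rho_m^*$ on a nondegenerate interval. It is not resonant if $\{c:\rho_1(c)=\rho^*_m\}$ is a null set.

## 3. The optimal strategy and its fictitious market.

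Lemma 3.1 collects basic facts. Lemma 3.2 gives the two comparisons, and Lemma 3.3 turns them into estimates on risk aversion. Write $Z(t)=(T-t,X(t))$.

**Lemma 3.1.** *(i) Convex combinations of attainable pairs $(C,X)$ are attainable. Each $z\in\mathcal O$ has a unique optimal strategy. The function $V$ is continuous, concave in $x$, and of polynomial growth.*

*(ii) Let $(T_j,x_j)\to(T,x)$. Let $X_j$ and $X$ be the optimal wealth processes, continued with $(0,\kappa)$ beyond their horizons. Then $\sup_{t\le T}|X_j(t)-X(t)|\to0$ and $X_j(T_j)\to X(T)$ in probability.*

*(iii) For every strategy and stopping time $\tau\le T$,*

$$E\Big[\int_0^\tau e^{-\beta t}U_1(C(t))\,dt+e^{-\beta\tau}V(Z(\tau))\Big]\le V(z), \tag{3.1}$$

*with equality for the optimal strategy.*

See the Appendix for the proof. In the rest of this section, $X$, $C$ and $Z$ belong to the optimal strategy.

Let $\mathcal U(a,b)$ be the class of $C^1$ functions $F$ on $(0,\infty)$ such that $F'>0$, $x^aF'$ is nonincreasing, and $x^bF'$ is nondecreasing. If $F\in\mathcal U(a,b)$, its conjugate $F^*(y)=\inf_x(xy-F(x))$ has derivative $(F')^{-1}$ and lies in $\mathcal U(1/b,1/a)$. For $\lambda>0$, set

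$$L_b(\lambda)=\int_1^\lambda l^{-b}\,dl,\qquad \Delta_bF(x;\lambda)=F(\lambda x)-F(x)-xF'(x)L_b(\lambda).$$

A $C^1$ function satisfies $\Delta_bF\ge0$ everywhere exactly when $x^bF'$ is nondecreasing. Both conditions say that $F$ is a convex function of $L_b(x)$. For $V$, these operations act on the wealth variable.

**Lemma 3.2.** *We have $V(T,\cdot)\in\mathcal U(a,b)$, and $V_x$ is continuous on $\mathcal O$. Put $y=V_x(z)$ and $n(z)=xV_x(z)$. For every stopping time $\tau\le T$,*

$$n(z)=E\Big[\int_0^\tau e^{-\beta t}f(C(t))\,dt+e^{-\beta\tau}n(Z(\tau))\Big], \tag{3.2}$$

$$\Delta_bV(z;\lambda)\ge E\big[e^{-\beta\tau}\Delta_bV(Z(\tau);\lambda)\big], \tag{3.3}$$

$$\Delta_{1/a}V^*(T,y;\lambda)\ge E\big[e^{-\beta\tau}\Delta_{1/a}V^*(T-\tau,V_x(Z(\tau));\lambda)\big]. \tag{3.4}$$

*Proof.* Suppose first that $F=V(T-\tau,\cdot)$ belongs to $\mathcal U(a,b)$ almost surely, as it does for $\tau=T$. Write $\xi=X(\tau)$ and
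$$\langle\varphi,\psi\rangle=E\Big[\int_0^\tau e^{-\beta t}\varphi(t)\,dt+e^{-\beta\tau}\psi\Big].$$
Using the same strategy from wealth $\lambda x$ in (3.1) gives

$$V(T,\lambda x)\ge\langle U_1(\lambda C),F(\lambda\xi)\rangle\ge V(z)+L_b(\lambda)\langle f(C),\xi F'(\xi)\rangle.$$

Taking $\lambda=2$ shows that the last bracket is finite. The concave function $V(T,\cdot)$ is therefore touched from below at $x$ by a smooth function. So it is differentiable there, and (3.2) holds. Subtracting $V(z)+xyL_b(\lambda)$ from the first inequality and dropping $\Delta_bU_1\ge0$ gives (3.3).

Let $(\hat C,\hat\xi)$ come from another strategy with initial wealth $x$. By Lemma 3.1, the function
$$s\mapsto\langle U_1(C+s(\hat C-C)),F(\xi+s(\hat\xi-\xi))\rangle$$
is maximal on $[0,1]$ at $s=0$. The difference quotients of the two entries increase as $s\downarrow0$. For $s\le1/2$ they are at least $-2^bf(C)$ and $-2^b\xi F'(\xi)$. Monotone convergence, followed by scaling, shows that for any initial wealth $\hat x$,

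$$\langle U_1'(C)\hat C,F'(\xi)\hat\xi\rangle\le\hat xy. \tag{3.5}$$

Taking $\hat C>0$ shows that $C>0$ almost everywhere. Inequality (3.5) is the budget constraint of the optimal fictitious market.

Apply it to the optimal strategy for $\hat x$. Use $U_1(\hat C)\le\lambda U_1'(C)\hat C-U_1^*(\lambda U_1'(C))$ and the same inequality for $F$. Minimizing over $\hat x$ yields
$$V^*(T,\lambda y)\ge\langle U_1^*(\lambda U_1'(C)),F^*(\lambda F'(\xi))\rangle.$$
For $\lambda=1$, both sides equal $xy-V(z)$. Thus

$$V^*(T,\lambda y)-V^*(T,y)-xyL_{1/a}(\lambda)\ge E\big[e^{-\beta\tau}\Delta_{1/a}F^*(F'(\xi);\lambda)\big]\ge0. \tag{3.6}$$

It follows that the concave function $V^*(T,\cdot)$ is finite and has derivative $x$ at $y$. This proves (3.4) and shows that $V_x(T,\cdot)$ is injective.

Now take $\tau=T$. By (3.3), $x^bV_x$ is nondecreasing. Adding (3.6) for two points, with their roles interchanged, shows that $xy^{1/a}$ is nondecreasing in $y$. Equivalently, $x^aV_x$ is nonincreasing in $x$. Hence $V(T,\cdot)\in\mathcal U(a,b)$ for all $T$. The derivative $V_x$ is jointly continuous because $V$ is continuous, and concave and differentiable in $x$. The argument now applies to every $\tau$. □

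Call $z=(T,x)$ *regular* if $V_{xx}(z)$ exists. For each $T$, almost every $x$ gives a regular point. At such points
$$R(z)=-xV_{xx}(z)/V_x(z)\in[a,b].$$
For any $z\in\mathcal O$, let $R^+(z)$ and $R^-(z)$ be the upper and lower limits of $R(z')$ as regular points $z'$ tend to $z$, with $z'=z$ allowed. The functions
$$P_1=n\,(b-R^+),\qquad P_2=n\,(1/a-1/R^-)$$
are nonnegative and lower semicontinuous.

**Lemma 3.3.** *(i) $R^+(0,x)=R^-(0,x)=\rho_2(x)$.*

*(ii) For $i=1,2$ and every stopping time $\tau\le T$, we have $P_i(z)\ge E[e^{-\beta\tau}P_i(Z(\tau))]$.*

*(iii) If stopping times $\tau_j\le T$ tend to zero almost surely, then $R^\pm(Z(\tau_j))\to R^\pm(z)$ in probability.*

*Proof.* As a function of $\ln x$, the function $\ln V_x$ is Lipschitz with derivative $-R$. Hence, at every point,
$$\liminf_{\lambda\to1}\ 2(\lambda-1)^{-2}\Delta_bV(z;\lambda)\ge P_1(z).$$
At a regular point the limit exists and equals $n(b-R)$. Fatou's lemma in (3.3) gives, for regular $z$,

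$$n(z)(b-R(z))\ge E[e^{-\beta\tau}P_1(Z(\tau))]. \tag{3.7}$$

When $\tau=T$, the point $Z(T)$ is regular, and $P_1$ may be replaced by $n(b-\rho_2)$. Letting $z\to(0,x)$ then gives $R^+(0,x)\le\rho_2(x)$.

For general $z$, choose regular points $z_j=(T_j,x_j)\to z$ with $R(z_j)\to R^+(z)$. Apply (3.7) at $z_j$ with the stopping time $\tau\wedge T_j$. Lemma 3.1(ii), lower semicontinuity and Fatou's lemma give (ii) for $P_1$.

The derivative of $V^*$ is the inverse of $V_x$, so its logarithmic difference quotients are the reciprocals of those of $V_x$. The same argument applied to (3.4) gives $R^-(0,x)\ge\rho_2(x)$ and (ii) for $P_2$.

Finally, let $Y_j=e^{-\beta\tau_j}P_i(Z(\tau_j))$. Then $\liminf Y_j\ge P_i(z)$, so $E(P_i(z)-Y_j)^+\to0$ by dominated convergence. Since $EY_j\le P_i(z)$, we obtain $Y_j\to P_i(z)$ in $L^1$. As $n$ is continuous and positive, (iii) follows. □

## 4. The HJB equation.

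We can now state the main result.

**Theorem 4.1.** *Assume (A) and (U).*

*(1) We have $V\in C^1(\mathcal O)$ and $V(T,\cdot)\in\mathcal U(a,b)$. In particular, $V_x$ is locally Lipschitz in $x$. The HJB equation holds at every regular point.*

*(2) If no endpoint of $\Lambda$ is resonant, then $V$ is classical.*

*(3) Suppose that $\Lambda$ has nonempty interior and a resonant endpoint $m$. Suppose also that*

$$\theta^\top\pi_0+(m-1)(c_0-\kappa)=0\quad\text{for some }(\pi_0,c_0)\in B\text{ with }c_0\ne\kappa. \tag{4.1}$$

*Then there is a terminal utility $U_2$ with constant relative risk aversion such that, for every sufficiently small $T>0$, the derivative $V_{xx}(T,x)$ fails to exist at some $x$.*

**Remark 2.** If $B$ is a polytope, then $\Lambda$ is defined by one inequality for each vertex, and (4.1) holds at every finite endpoint. So for a polytope whose $\Lambda$ has nonempty interior, $V$ is classical for every $U_2$ satisfying (U) if and only if no endpoint is resonant. The same holds for the RVaR constraint (Section 5).

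### 4.1. The proof of Theorem 4.1.

#### 4.1.1. The proof of part (1).

By Lemma 3.2, only $V_T$ and the equation remain to be treated. Let $S_hF$ be the value of problem (2.2) with horizon $h$ and terminal function $F$. Lemma 3.1(iii) gives
$$V(T+h,\cdot)=S_hV(T,\cdot)=S_TV(h,\cdot).$$

Suppose that $F\in C^2$ and that $F,F',F''$ have polynomial growth. Put $g_F(x)=H(x,F',F'')-\beta F$. Itô's formula gives
$$S_hF(x)-F(x)\le\sup_{(\pi,c)}E\int_0^he^{-\beta t}g_F(X(t))\,dt.$$
It gives a matching lower bound, to first order in $h$, for the constant strategy that attains the maximum in $g_F(x)$. Therefore

$$h^{-1}(S_hF-F)(x_h)\to g_F(x)\quad\text{whenever }h\downarrow0,\ x_h\to x. \tag{4.2}$$

The quotient has polynomial growth uniformly in $h\le1$, by (2.3) and by the use of $(0,\kappa)$ for the lower bound.

Let $X^T$ be the optimal wealth for $(T,x)$, and put $e_h=V(h,\cdot)-U_2$. By (3.1),
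$$e^{-\beta T}E\,e_h(X^T(T))\le V(T+h,x)-V(T,x)\le e^{-\beta T}E\,e_h(X^{T+h}(T)).$$
By (4.2), (2.3) and Lemma 3.1(ii), the right derivative of $V$ in $T$ equals $e^{-\beta T}E\,g_{U_2}(X^T(T))$. This expression is continuous on $\mathcal O$, by the same lemma. A continuous function with a continuous right derivative is continuously differentiable, so $V\in C^1(\mathcal O)$.

Let $(T,x)$ be regular and let $\epsilon>0$. There are functions $F_-\le V(T,\cdot)\le F_+$ of the above type that agree with $V$ to first order at $x$ and satisfy $F_\pm''(x)=V_{xx}(T,x)\pm\epsilon$. To obtain them, add $\pm K(x'-x)^4(x'^q+x'^{-q})$ to the corresponding quadratic polynomials in $x'$. Since $S_h$ is monotone, (4.2) gives $g_{F_-}(x)\le V_T(T,x)\le g_{F_+}(x)$. Letting $\epsilon\downarrow0$ proves the equation. □

Passing to the limit along regular points, we also obtain

$$V_T+\beta V=H(x,V_x,-R^+V_x/x)=H(x,V_x,-R^-V_x/x)\quad\text{on }\mathcal O. \tag{4.3}$$

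#### 4.1.2. The proof of part (2).

Define
$$\omega=R^+-R^-,\qquad w(z)=\frac{U_1'(\kappa x)}{V_x(z)},\qquad D=\{z\in\mathcal O:w(z)\in\Lambda\}.$$
The set $D$ is closed in $\mathcal O$. Let $\xi_z(t)=(T-t,xe^{(r-\kappa)t})$ be the state path under the strategy $(0,\kappa)$. We continue to write $Z$ for the optimal state from $z$.

**Lemma 4.2.** *(i) $\omega=0$ outside $D$.*

*(ii) If $\xi_z([0,h])\subset D$, then $Z=\xi_z$ on $[0,h]$, and*

$$V(z)=\int_0^he^{-\beta t}U_1(\kappa xe^{(r-\kappa)t})\,dt+e^{-\beta h}V(\xi_z(h)). \tag{4.4}$$

*(iii) $Z=\xi_z$ until the first exit of $Z$ from $D$.*

*Proof.* (i) Suppose that $\omega(z)>0$. By (4.3), a maximizer in $H(x,V_x,-R^+V_x/x)$ must have the form $(0,\bar c)$. Since $U_1'(0+)=\infty$, we have $\bar c>0$. With $m=U_1'(\bar cx)/V_x$, the first-order condition is
$$\theta^\top\pi+(m-1)(c-\bar c)\le0\quad\text{on }B.$$
If $\bar c<\kappa$, testing with $(0,0)$ and $(0,\kappa)$ gives $m=1$, which contradicts (A). Thus $\bar c=\kappa$ and $w(z)=m\in\Lambda$.

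(ii) Let $\chi(x,c)=U_1(\kappa x)+U_1'(\kappa x)(c-\kappa)x-U_1(cx)$. This is nonnegative and vanishes only at $c=\kappa$. We have the identity

$$\begin{aligned}(r+\theta^\top\pi-c)n+U_1(cx)={}&(r-\kappa)n+U_1(\kappa x)\\&+n[\theta^\top\pi+(w-1)(c-\kappa)]-\chi(x,c).\end{aligned} \tag{4.5}$$

By (2.5) and (4.3), it follows that

$$V_T+\beta V=(r-\kappa)n+U_1(\kappa x)\quad\text{on }D. \tag{4.6}$$

The chain rule along $\xi_z$ now gives (4.4). So it is optimal to use $(0,\kappa)$ until time $h$ and continue optimally. Uniqueness gives $Z=\xi_z$ on $[0,h]$.

(iii) Let $\tau$ be the exit time from $D$, stopped earlier if necessary so that $Z$ stays in a compact subset of $(0,\infty)^2$. Apply Itô's formula to mollifications of $V$. They converge in $C^1$ on that set, and $V_{xx}\le-aV_x/x$ in the sense of distributions. Equality in (3.1), together with (4.5) and (4.6), gives in the limit
$$0\le-E\int_0^\tau e^{-\beta t}\Big[\chi(X,c)+\tfrac a2\,n(Z)|\pi|^2\Big]dt.$$
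Hence $(\pi,c)=(0,\kappa)$ almost everywhere before $\tau$. Removing the localization proves (iii). □

*Proof of part (2).* It suffices to show that $\omega\equiv0$. In that case $R^+=R^-$ is continuous. The locally Lipschitz function $V_x(T,\cdot)$ then has the jointly continuous derivative $-R^+V_x/x$, and part (1) applies everywhere.

By Lemma 4.2(i), we may fix $z\in D$. Write $\xi=\xi_z$ and
$$t_z=\max\{h\in[0,T]:\xi([0,h])\subset D\}.$$

*Step 1: $\omega(\xi(t_z))=0$.* If $t_z=T$, this is Lemma 3.3(i). Otherwise, the riskless path from $z_1=\xi(t_z)$ leaves $D$ at arbitrarily small times. By Lemma 4.2(iii), so does the optimal state $Z$ from $z_1$, almost surely. Let $\tau_j$ be the first time at which $\operatorname{dist}(w(Z),\Lambda)\ge1/j$, or the horizon if there is no such time. Then $\tau_j\to0$ almost surely. Moreover $\omega(Z(\tau_j))=0$ by Lemmas 4.2(i) and 3.3(i). Lemma 3.3(iii) gives $\omega(z_1)=0$.

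*Step 2: propagation along the path.* Put $\nu(t)=e^{-\beta t}n(\xi(t))$ and $C(t)=\kappa xe^{(r-\kappa)t}$. By (3.2) and Lemma 4.2(ii), $\nu'=-e^{-\beta t}f(C)$ on $[0,t_z]$. Thus $\nu$ is positive, decreasing and Lipschitz.

For $0\le s\le t\le t_z$, Lemma 3.3(ii) applied at $\xi(s)$ gives
$$\nu(s)\big(b-R^+(\xi(s))\big)\ge\nu(t)\big(b-R^+(\xi(t))\big),$$
and the same inequality with $1/a-1/R^-$ in place of $b-R^+$. Consequently

$$\omega(\xi(s))\le\omega(\xi(t))+K(t-s). \tag{4.7}$$

Suppose in addition that $[s,t]\subset(0,t_z)$ and that $w(\xi(\cdot))$ lies in the interior of $\Lambda$ on $[s,t]$. Then (4.4), with $h=t-s$, holds at all points $z'$ near $\xi(s)$. Its integral term has a continuous second derivative in wealth. Thus $z'$ is regular exactly when $\xi_{z'}(h)$ is regular, and
$$(nR)(z')-e^{-\beta h}(nR)(\xi_{z'}(h))$$
extends to a continuous function of $z'$. Taking upper and lower limits gives $\nu(s)\omega(\xi(s))=\nu(t)\omega(\xi(t))$. On such intervals, therefore,

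$$\omega(\xi(s))\le\omega(\xi(t)). \tag{4.8}$$

*Step 3: the time spent at an endpoint.* Let $m$ be a finite endpoint of $\Lambda$. On $[0,t_z]$,
$$0\le\varepsilon_m\kappa\,\nu(t)\big(w(\xi(t))-m\big)=\varepsilon_m\big[e^{-\beta t}f(C(t))-\kappa m\,\nu(t)\big].$$
By (2.7), the right side differs from $\varepsilon_m\Psi_{m,\kappa x}$ by a constant. So every $t\in(0,t_z)$ with $w(\xi(t))=m$ is a local minimum point of $\varepsilon_m\Psi_{m,\kappa x}$. Since $m$ is not resonant, these times form a null set.

The open set of times at which $w(\xi(t))$ is interior to $\Lambda$ therefore has full measure in $(0,t_z)$. Given $\epsilon>0$, choose finitely many disjoint closed intervals in it with total length at least $t_z-\epsilon$. Use (4.8) on these intervals and (4.7) on the gaps. With Step 1, this gives $\omega(z)\le K\epsilon$. Hence $\omega(z)=0$. □

#### 4.1.3. The proof of part (3).

We first bound from below the gain from leaving the riskless strategy. Suppose that $\Lambda$ has nonempty interior and that its endpoint $m$ satisfies (4.1). Comparing (4.1) with (2.5) at an interior point of $\Lambda$ shows that $\varepsilon_m(c_0-\kappa)<0$.

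Fix $T>0$. Put $X^0(t)=xe^{(r-\kappa)t}$, $C^0=\kappa X^0$ and $V^0(x)=J(T,x;0,\kappa)$. Define

$$N(t,x)=\int_t^Te^{-\beta s}f(C^0(s))\,ds+e^{-\beta T}X^0(T)U_2'(X^0(T)),$$

$$w^0(t,x)=\frac{e^{-\beta t}f(C^0(t))}{\kappa N(t,x)},\qquad G(t,x)=\varepsilon_m\kappa N(t,x)\big(w^0(t,x)-m\big).$$

The function $V^0$ is $C^2$, and $G$ is $C^1$. By (2.7), $G_t=\varepsilon_m\Psi'_{m,\kappa x}$.

**Proposition 1.** *Suppose that, for every $t\in[0,T]$, the number $w^0(t,x_0)$ equals $m$ or is interior to $\Lambda$. Suppose also that there is a sign $\iota\in\{-1,1\}$ such that $\iota G_x(t,x_0)<0$ at every zero $t$ of $G(\cdot,x_0)$. Then there is $\eta>0$ such that, for all small $h>0$,*

$$V(T,x_0-\iota h)=V^0(x_0-\iota h), \tag{4.9}$$

$$V(T,x_0+\iota h)\ge V^0(x_0+\iota h)+\eta h^2\operatorname{Leb}\{t\in[0,T]:G(t,x_0)\le\eta h\}. \tag{4.10}$$

*Proof.* By compactness, there is $\eta_0>0$ such that $\iota G_x(t,x)\le-2\eta_0$ whenever $G(t,x_0)\le\eta_0$ and $|x-x_0|\le\eta_0$. For small $h$ it follows that $G(\cdot,x_0-\iota h)\ge0$. Since $w^0$ stays away from any other endpoint, $w^0(\cdot,x_0-\iota h)$ takes values in $\Lambda$. It also follows that

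$$G(t,x_0+\iota h)\le-\eta_0h\quad\text{on }I_h:=\{t:G(t,x_0)\le\eta_0h\}. \tag{4.11}$$

Let $x=x_0-\iota h$ and $Y=N/X^0$. Then $w^0Y=e^{-\beta t}U_1'(C^0)$ and $Y(T)=e^{-\beta T}U_2'(X^0(T))$. For any strategy, the process $YX+\int_0^\cdot w^0YC\,dt$ has drift
$$YX\big[\theta^\top\pi+(w^0-1)(c-\kappa)\big]\le0.$$
The drift vanishes for $(0,\kappa)$, and the local martingale part is a martingale by (2.3). Concavity of the utilities gives
$$J(T,x;\pi,c)-V^0(x)\le E\Big[\int_0^Tw^0Y(C-C^0)\,dt+Y(T)(X(T)-X^0(T))\Big]\le0.$$
This proves (4.9).

Now let $x=x_0+\iota h$. For a deterministic measurable $p:[0,T]\to[0,1/2]$, use the strategy $(0,\kappa)+p(t)(\pi_0,c_0-\kappa)$. Write $\|p\|$ for the $L^2$ norm. By (4.1), the variable $M(t)=\ln(X(t)/X^0(t))$ is Gaussian, with
$$EM(t)=-m(c_0-\kappa)\int_0^tp\,ds+O(\|p\|^2),\qquad EM(t)^2=O(\|p\|^2).$$
Also $\ln(C/C^0)=M+(c_0-\kappa)p/\kappa+O(p^2)$.

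By (U), the second derivative of $s\mapsto U_i(ue^s)$ is bounded by $Ke^{K|s|}$ for $u$ in a compact subset of $(0,\infty)$. Taylor's formula and Fubini's theorem give, uniformly for small $h$,

$$\begin{aligned}J-V^0(x)&=\frac{c_0-\kappa}{\kappa}\int_0^T\big[e^{-\beta t}f(C^0)-\kappa mN\big]p\,dt+O(\|p\|^2)\\&\ge-\frac{|c_0-\kappa|}{\kappa}\int_0^TG(t,x)p(t)\,dt-K\|p\|^2.\end{aligned}$$

Take $p=\eta_1h\mathbf 1_{I_h}$, with $\eta_1>0$ fixed and small. Then (4.11) gives (4.10). □

*Proof of part (3).* Let $c$ be as in Definition 2.1. Each local minimum point of $\varepsilon_m\Psi_{m,c}$ is a global minimum point on some closed interval with rational endpoints. Hence, for one such interval $I$, the minimum points on $I$ form a closed set of positive measure. Let $t_1$ be a density point of this set in the interior of $I$.

Put $c_1=ce^{(r-\kappa)t_1}$ and $x_1=c_1/\kappa$. Choose a positive constant $\rho_2\ne\rho_1(c_1)$. Define $U_2'(x)=Ax^{-\rho_2}$, where $A$ is determined by $U_1'(c_1)=mU_2'(x_1)$.

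For small $T$, let $x_0=x_1e^{-(r-\kappa)T}$. Then $G(T,x_0)=0$, and (2.7) gives
$$G(t,x_0)=e^{\beta(t_1-T)}\varepsilon_m\big[\Psi_{m,c}(t_1-T+t)-\Psi_{m,c}(t_1)\big].$$
This is nonnegative on $[0,T]$ and vanishes on a set of positive measure. As $T\downarrow0$, uniformly in $t\le T$,
$$w^0(t,x_0)\to m,\qquad x_0G_x(t,x_0)\to\varepsilon_mf(c_1)\big(\rho_2-\rho_1(c_1)\big)\ne0.$$

Proposition 1 therefore applies for all small $T$. The function $V(T,\cdot)-V^0$ vanishes on one side of $x_0$. On the other side it is at least a positive multiple of $(x-x_0)^2$. So it has no second-order Taylor expansion at $x_0$. Since $V^0$ is $C^2$, the derivative $V_{xx}(T,x_0)$ does not exist. □

## 5. Example and discussions.

### 5.1. The RVaR constraint.

Consider the limit (5.4) of [9], with confidence level $k$, window $\Delta t$ and maximal relative loss $\ell<1$. In our variables it reads

$$B=\{(\pi,c):c\ge0,\ c+\alpha|\pi|-\theta^\top\pi\le\kappa\},\qquad \alpha=\frac{\Phi^{-1}(k)}{\sqrt{\Delta t}},\quad \kappa=r-\frac{\ln(1-\ell)}{\Delta t}, \tag{5.1}$$

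where $\Phi$ is the standard normal distribution function. We assume $0<|\theta|<\alpha$ and $\kappa>0$, so that (A) holds.

Substituting the largest feasible $c$ in (2.5) gives
$$\Lambda=[m,\infty),\qquad m=\frac{\alpha}{\alpha-|\theta|}.$$
Condition (4.1) holds with $c_0=0$ and $\pi_0=\kappa\theta/(|\theta|(\alpha-|\theta|))$. Theorem 4.1 thus gives an exact criterion.

**Corollary 1.** *Under (5.1), with $0<|\theta|<\alpha$ and $\kappa>0$, the value function is classical for every $U_2$ satisfying (U) if and only if $m$ is not resonant. If $U_1$ has constant relative risk aversion $\rho$, resonance is the equation*

$$\beta=r+(\kappa-r)\rho+\frac{\kappa|\theta|}{\alpha-|\theta|}. \tag{5.2}$$

The following three examples use this constraint.

**Example 1 (no second derivative at any horizon).** Let $U_1(c)=c^{1-\rho}/(1-\rho)$ with $\rho\ne1$, let $U_2(x)=\ln x$, and assume (5.2). Then $\Gamma_m\equiv0$, and
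$$G(t,x)=e^{-\beta T}\big[(\kappa xe^{(r-\kappa)T})^{1-\rho}-\kappa m\big]$$
does not depend on $t$. It has a simple zero at
$$x_0(T)=\kappa^{-1}(\kappa m)^{1/(1-\rho)}e^{(\kappa-r)T}.$$
By Proposition 1, $V_{xx}(T,x_0(T))$ fails to exist for every $T>0$.

For instance, (5.2) holds for $r=0.03$, $\beta=0.06$, $\rho=2$, $\kappa=0.04$ and $\alpha=5|\theta|$. This corresponds to a one-year loss limit of about $1\%$ at $95\%$ confidence, with a Sharpe ratio of about $0.33$.

**Example 2 (a classical solution with a rough second derivative).** Let $\beta=0$ and $\kappa=r/(1+m)$, so that $\rho_m^*=2$. Take $U_1'(c)=c^{-1}+c^{-3}$ and $U_2(x)=A\ln x$. The risk aversion $\rho_1(c)=(c^2+3)/(c^2+1)$ equals $2$ only at $c=1$, so $V$ is classical. With $\psi(c)=\ln c+c^{-2}/2$, we have
$$G(t,x)=\psi(C^0(t))-\psi(C^0(T))+1+C^0(T)^{-2}-\kappa mA.$$
Let $0<(r-\kappa)T\le1$ and $x_0=1/\kappa$. The equation $G(0,x_0)=0$ then determines $A>0$.

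For $t>0$, the function $G(t,x_0)$ is positive and of order $t^2$ near zero. Moreover $x_0G_x(0,x_0)=-1-C^0(T)^{-2}<0$. By Proposition 1, $V(T,\cdot)-V^0$ vanishes just to the left of $x_0$ and is at least a positive multiple of $h^{5/2}$ at $x_0+h$. Since $V^0$ is smooth, $V_{xx}(T,\cdot)$ is not Hölder continuous at $x_0$ with any exponent above $1/2$.

**Example 3 (no third derivative).** Let $\beta=0$, $U_1(c)=\ln c$ and $U_2(x)=2\sqrt x$, with any $\kappa>0$. Here $\Gamma_m=\kappa m$, so $V$ is classical, and
$$G(t,x)=1-\kappa m\big(T-t+\sqrt{X^0(T)}\big).$$
For $0<T<1/(\kappa m)$, choose $x_0$ with $G(0,x_0)=0$. Then $G(t,x_0)=\kappa mt$ and $G_x<0$. The gain is zero on one side of $x_0$ and at least a positive multiple of $h^3$ on the other. Hence $V_{xxx}(T,x_0)$ does not exist.

### 5.2. Discussions on risk aversion and coupling.

The dual existence proofs in [4, 9] use the hypothesis that $xU_i'(x)$ is nondecreasing, that is, $\rho_i\le1$. (The factor $x$ is missing from the printed hypothesis in [9], but it is what the convexity argument in its Lemma 4.5 uses.) The same constant is the exact threshold for smoothness.

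**Corollary 2.** *Let $\beta=0$.*

*(i) If $\rho_1\le1$, then $V$ is classical for every $B$ and $U_2$ satisfying (A) and (U).*

*(ii) For every $\rho>1$ and every market with $\theta\ne0$, there is a constraint of the form (5.1) with the following property. For $U_1(c)=c^{1-\rho}/(1-\rho)$ and $U_2(x)=\ln x$, and for every $T>0$, the function $V(T,\cdot)$ fails to be twice differentiable at some point.*

*Proof.* (i) Let $m>1$ be an endpoint of $\Lambda$. If $\kappa\ge r$, then $\Gamma_m\ge r+\kappa(m-1)>0$. If $\kappa<r$, then $\Gamma_m\ge\kappa m>0$. So every $\Psi_{m,c}$ is strictly increasing, and Theorem 4.1(2) applies.

(ii) Choose $\alpha>|\theta|$, put $m=\alpha/(\alpha-|\theta|)$, and let $\kappa=r(\rho-1)/(\rho-1+m)$. Then (5.2) holds, and Example 1 applies. □

In (ii) we have $\kappa<r$, so $\ell<0$ and the limit demands a small gain with confidence $k$. If instead $\kappa\ge r$ and $\beta\le r$, then $\Gamma_m>0$ for every $U_1$, and $V$ is classical.

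The loss of smoothness is caused by the coupling. If $B=B_0\times[0,\kappa]$ is a product set satisfying (A), it contains a point $(\pi,\kappa)$ with $\theta^\top\pi>0$. Then $\Lambda$ is empty, and $V$ is classical for every discount rate and all utilities satisfying (U).

## 6. Concluding remarks.

Under (A) and (U), a locally Lipschitz marginal value can be added to the existence theorem of [9], but twice differentiability cannot. A classical solution is obtained whenever resonance is absent. For the RVaR limit, and for the polytopes of Remark 2, this condition is exact. We have not determined whether resonance forces a singularity when $\Lambda$ is a single point or when (4.1) fails. Unbounded constraint sets and random coefficients are also outside the scope of our proof.

## 7. Appendix. Proof of Lemma 3.1.

*Existence and uniqueness.* Use the amounts $(\Pi,C)=(\pi X,cX)$ as controls. Wealth is then a continuous linear function of $(x,\Pi,C)\in\mathbb R\times L^2(dt\times dP)$. The constraint says that $(X,\Pi,C)$ lies in the closed convex cone $\{(s,su):s\ge0,\ u\in B\}$. Conversely, any such triple with $x>0$ solves (2.1) for a $B$-valued strategy, and so has $X>0$.

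Thus the attainable set is convex. For fixed $x$ it is closed, and it is bounded by (2.3). The objective is concave. It is upper semicontinuous by Fatou's lemma, because $U_i(x)\le K(1+x)$. Weak compactness gives a maximizer, and $V$ is concave in $x$. The same upper bound and the strategy $(0,\kappa)$ give polynomial growth.

Strict concavity makes $(C,X(T))$ unique. If $E^0$ denotes risk-neutral expectation, then

$$X(t)=E^0\Big[\int_t^Te^{-r(s-t)}C(s)\,ds+e^{-r(T-t)}X(T)\,\Big|\,\mathcal F_t\Big]. \tag{A.1}$$

Hence $X$ and the strategy are unique.

*Continuity and stability.* Let $z$ range over a compact subset of $\mathcal O$, and let $u$ be its optimal strategy, continued with $(0,\kappa)$. Since $L_b(2)f(C)\le U_1(2C)-U_1(C)$, we have $E\int_0^Tf(C)\,dt\le K$. For $\lambda$ near one, (U) gives
$$|U_1(\lambda C)-U_1(C)|\le K|\lambda-1|f(C).$$
Shortening or lengthening the horizon by $h$ lowers the expected running utility by at most $Kh$. The expected terminal utility is locally Lipschitz in $(T,x)$, uniformly over strategies, by Itô's formula and (2.3). Therefore
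$$J(z';u)\ge V(z)-K|z-z'|$$
for $z'$ near $z$.

It follows that $V$ is continuous. It also follows that, if $z_j\to z$, the optimal strategies for $z_j$ form a maximizing sequence for $z$. Let $(\bar C_j,\bar X_j)$ be generated by these strategies from wealth $x$. Comparison with the attainable midpoint shows that
$$E\int_0^Te^{-\beta t}\Big[U_1\Big(\frac{\bar C_j+C}2\Big)-\frac{U_1(\bar C_j)+U_1(C)}2\Big]dt\to0,$$
and likewise for the terminal term. By strict concavity, $\bar C_j\to C$ in measure and $\bar X_j(T)\to X(T)$ in probability. By (2.3), both converge in $L^2$.

Formula (A.1) and Doob's inequality give uniform convergence of $\bar X_j$ on $[0,T]$ in probability. Finally, $X_j=(x_j/x)\bar X_j$ and $E|X_j(T_j)-X_j(T)|^2\le K|T_j-T|$. This proves (i) and (ii).

*Dynamic programming.* Suppose first that $\tau$ takes finitely many values. Conditional on the Brownian path up to $\tau$, the continuation of a strategy is again a strategy. So $J$ is at most the left side of (3.1).

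For each value of $\tau$, partition $(0,\infty)$ into countably many intervals $[x_i,x_{i+1})$ on which $V(T-\tau,\cdot)$ varies by less than $\epsilon$. When $X(\tau)\in[x_i,x_{i+1})$, continue with the optimal strategy for $x_i$. Since $J$ increases with initial wealth, the left side of (3.1) is at most $V(z)+\epsilon$. These two bounds prove (iii) for such $\tau$.

A general $\tau$ is a decreasing limit of stopping times of this kind. If $J>-\infty$, we may pass to the limit by continuity, polynomial growth and (2.3). For any other strategy, either the left side of (3.1) is $-\infty$, or replacing the strategy by $(0,\kappa)$ after $\tau$ reduces to this case. □
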